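\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern,microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\so}{\mathsf{o}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title[A Short Proof by Time Delay]{On Infinite-horizon Minimum Energy Control:\\ A Short Proof by Time Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the following theorem, in the form stated by Belabbas and Chen. For a stabilizable finite-dimensional linear time-invariant system $(A,B)$, real or complex, the infinite-horizon minimum energy control problem is solvable from every initial state if and only if $A$ has no imaginary eigenvalue. The proof uses neither a Riccati equation nor a Gramian: on a periodic orbit, an optimal control could be postponed by one period at no cost, which contradicts uniqueness. We also give short proofs of their description of the initial states that admit a minimizer and, for controllable pairs, of their formula for the limit of the inverse Gramian.
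\end{abstract}

\maketitle

\section{Introduction}

Fix $\bF\in\{\R,\C\}$ and matrices $A\in\bF^{n\times n}$ and $B\in\bF^{n\times m}$. This paper concerns the system
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0\in\bF^n,
\end{equation}
with controls in the Hilbert space $\cH:=\mathrm{L}^2([0,\infty),\bF^m)$. The \emph{energy} of a control is
$$\eta(u):=\|u\|_2^2=\int_0^\infty\|u(t)\|^2\rd t.$$

Steering $x_0$ to the origin in a prescribed time $T>0$ is a textbook problem~\cite{Br}. When $(A,B)$ is controllable, the Gramian
$$W_{A,B}(T):=\int_0^T e^{-At}BB^\dagger e^{-A^\dagger t}\rd t$$
is positive definite. Substitution then shows that the control
\begin{equation}\label{eq:uT}
u_T(t):=\begin{cases}-B^\dagger e^{-A^\dagger t}W_{A,B}(T)^{-1}x_0 & \text{if } t\le T,\\ 0&\text{if } t>T\end{cases}
\end{equation}
gives $x(t)=0$ for $t\ge T$ and has energy $x_0^\dagger W_{A,B}(T)^{-1}x_0$. On an infinite horizon, the state need only tend to the origin.

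\begin{definition}[Admissible control]
We write $\cU(x_0)$ for the set of $u\in\cH$ under which the solution of~\eqref{eq:sys} tends to $0$ as $t\to\infty$, and call its elements \emph{admissible}.
\end{definition}

\begin{problem}[Infinite-horizon minimum energy control]\label{prob}
For a given $x_0\in\bF^n$, find a minimizer of $\eta$ on $\cU(x_0)$.
\end{problem}

Our purpose is a short proof of the main theorem of Belabbas and Chen~\cite[Theorem~1.1]{BC}. Throughout, $0$ counts as an imaginary number.

\begin{theorem}\label{th:main}
Suppose that $(A,B)$ is a stabilizable pair over $\bF\in\{\R,\C\}$. Then Problem~\ref{prob} has a solution for every $x_0\in\bF^n$ if and only if no eigenvalue of $A$ is imaginary.
\end{theorem}

\head{Extension to other costs.}
As noted in~\cite{BC}, the cost $\int_0^\infty u^\dagger Ru\rd t$ with $R>0$ reduces to $\eta$ when $B$ is replaced by $BR^{-1/2}$. Our proof does not need the cost to be quadratic. It also covers the $\mathrm{L}^p$-norm for $1<p<\infty$; see the end of Section~\ref{sec:main}.

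\head{Earlier treatments of imaginary eigenvalues.}
The difficulty in Theorem~\ref{th:main} is to rule out a minimizer when $A$ has an imaginary eigenvalue. Belabbas and Chen do so by computing $\lim_{T\to\infty} W_{A,B}(T)^{-1}$, through asymptotics of Jordan blocks and nested Schur complements. Gharesifard and Lewis~\cite{GL} had earlier obtained the equivalence for controllable pairs. They describe their proof as quite complicated, because of the non-diagonalizable case.

The theorem also falls within linear-quadratic theory with zero endpoint, developed for real systems by Willems~\cite{Wi} under controllability, and in~\cite[Chapter~10]{TSH} and~\cite{VSB} under stabilizability. That route constructs the maximal solution of an algebraic Riccati equation, identifies it with the infimal cost, deduces that a minimizer must be the associated feedback, and then examines the closed-loop spectrum.

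When no eigenvalue of $A$ has positive real part, the limit of the inverse Gramian is zero. This is the null controllability with vanishing energy of Priola and Zabczyk~\cite{PZ}; see also~\cite{PPZ}. Limits of rescaled Gramians are studied in~\cite[Theorem~4.1]{BC} and~\cite{US}. We neither use nor reprove those rates.

\head{Outline of the approach.}
We rule out a minimizer without finding the infimal cost, and without any optimality equation. An imaginary eigenvalue gives a nonzero state to which the free motion returns. From that state one can wait for a period before applying an optimal control, and the result is again optimal. Minimizers are unique, so the control equals its own delay and must vanish. Only one eigenvector is involved, and Jordan blocks play no role. Conversely, if there is no imaginary eigenvalue, then $\cU(x_0)$ is closed and so has an element of least norm.

Section~\ref{sec:main} contains this proof in full. Belabbas and Chen also establish two finer results, which we state in Section~\ref{sec:results} and prove in Sections~\ref{sec:states} and~\ref{sec:gram}. Theorem~\ref{th:main} does not depend on them.

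Several ingredients are classical. Treating minimum energy control as a projection is standard~\cite{Lu}, and Lemma~\ref{lem:dich} is the usual computation for an exponential dichotomy~\cite{Co}. That waiting costs nothing is the case $u=0$ of the dissipation inequality in~\cite{Wi,PPZ}. Section~\ref{sec:gram} is a direct proof of a finite-dimensional instance of monotone convergence for quadratic forms~\cite{Si}. The step we have not seen elsewhere is the use of a delay together with uniqueness in Subsection~\ref{ssec:nec}.

\head{Notations and standard facts.}
The symbol $\dagger$ denotes the adjoint of a matrix or an operator, and Hermitian matrices are ordered as quadratic forms. A matrix is \emph{Hurwitz} if its eigenvalues have negative real parts. The pair $(A,B)$ is \emph{stabilizable} if $A+BF$ is Hurwitz for some $F\in\bF^{m\times n}$. In that case the feedback $u=Fx$ shows that $\cU(x_0)\neq\emptyset$. Since~\eqref{eq:sys} is linear, $\cU(x_0)$ is convex. We use two facts about a Hilbert space~\cite[Chapter~3]{Lu}:
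\begin{itemize}
\item[(E)] A nonempty closed convex set has an element of least norm.
\item[(U)] A convex set, closed or not, has at most one such element. (The midpoint of two distinct vectors of equal norm has smaller norm.)
\end{itemize}

\section{Main Results}\label{sec:results}

Choose an invertible $P\in\bF^{n\times n}$ such that
\begin{equation}\label{eq:split}
P^{-1}AP=\diag(A_\su,A_\so,A_\sa),\qquad P^{-1}B=[B_\su;B_\so;B_\sa],
\end{equation}
where the eigenvalues of $A_\su$, $A_\so$, $A_\sa$ have positive, zero, and negative real parts, respectively. Semicolons denote vertical stacking, and blocks may be empty. For real $A$, each group of eigenvalues is closed under conjugation, so $P$ can indeed be taken real. The splitting~\eqref{eq:split} is all that Section~\ref{sec:main} needs.

Let $(A,B)$ be stabilizable. Then no left eigenvector of $A$ whose eigenvalue has nonnegative real part annihilates $B$. By the Hautus test~\cite[Chapter~3]{TSH}, the pairs $(A_\su,B_\su)$ and
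\begin{equation}\label{eq:sub}
\bigl(\diag(A_\su,A_\so),\,[B_\su;B_\so]\bigr)
\end{equation}
are controllable. We may therefore set
$$
W_\su:=\int_0^\infty e^{-A_\su t}B_\su B_\su^\dagger e^{-A_\su^\dagger t}\rd t>0,
\qquad
K:=(P^{-1})^\dagger\diag(W_\su^{-1},0,0)\,P^{-1}.
$$
We denote the stable subspace of $A-BB^\dagger K$ by
$$\bV_\sa:=\bigl\{x_0\in\bF^n: e^{(A-BB^\dagger K)t}x_0\to0\text{ as }t\to\infty\bigr\}.$$

The first of the two finer results is~\cite[Theorem~2.1]{BC}.

\begin{theorem}\label{th:gram}
If $(A,B)$ is controllable, then $W_{A,B}(T)^{-1}\to K$ as $T\to\infty$.
\end{theorem}

The second combines Proposition~2.2, Theorem~2.3 and Corollary~2.4 of~\cite{BC}.

\begin{theorem}\label{th:states}
If $(A,B)$ is stabilizable, then the following hold for every $x_0\in\bF^n$:
\begin{enumerate}
\item The infimum of $\eta$ on $\cU(x_0)$ is $x_0^\dagger Kx_0$.
\item It is attained if and only if $x_0\in\bV_\sa$. The minimizer is then unique, and is generated by the feedback $u=-B^\dagger Kx$.
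\item The eigenvalues of $A-BB^\dagger K$, with multiplicity, are those of $-A_\su^\dagger$, $A_\so$ and $A_\sa$. In particular, the codimension of $\bV_\sa$ is the size of $A_\so$.
\end{enumerate}
\end{theorem}

Item~1 shows that $K$ does not depend on $P$. A real $P$ is also a valid choice over $\C$, so for either field $K$ is the matrix defined in~\cite{BC} from the Jordan form.

The substitution $x=Py$ leaves the admissible controls unchanged. It transforms $W_{A,B}(T)^{-1}$ and $K$ by the same congruence $M\mapsto P^\dagger MP$, and $A-BB^\dagger K$ by similarity. We thus take $P=I$ in all proofs, and write $x=[x_\su;x_\so;x_\sa]$ and $x_0=[x_{0,\su};x_{0,\so};x_{0,\sa}]$.

\section{Proof of Theorem~\ref{th:main}}\label{sec:main}

\subsection{Proof of sufficiency}
Since $-A_\su$ is Hurwitz, the Cauchy--Schwarz inequality shows that
$$Lu:=\int_0^\infty e^{-A_\su s}B_\su u(s)\rd s$$
defines a bounded linear map on $\cH$.

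\begin{lemma}\label{lem:dich}
For every $u\in\cH$, the solution of~\eqref{eq:sys} satisfies $x_\sa(t)\to0$. It satisfies $x_\su(t)\to0$ if and only if $Lu=-x_{0,\su}$.
\end{lemma}

\begin{proof}
Variation of constants gives
\begin{align}
x_\sa(t)&=e^{A_\sa t}x_{0,\sa}+\int_0^t e^{A_\sa(t-s)}B_\sa u(s)\rd s,\notag\\
x_\su(t)&=e^{A_\su t}(x_{0,\su}+Lu)-\int_t^\infty e^{-A_\su(s-t)}B_\su u(s)\rd s.\label{eq:xu}
\end{align}
For some $c,\alpha>0$, both integrals are bounded in norm by
$$
c\int_0^\infty e^{-\alpha|t-s|}\|u(s)\|\rd s\le\frac{c}{\sqrt\alpha}\left[e^{-\alpha t/2}\|u\|_2+\Bigl(\int_{t/2}^\infty\|u(s)\|^2\rd s\Bigr)^{1/2}\right]\longrightarrow0,
$$
where we split at $s=t/2$ and applied Cauchy--Schwarz. Finally, $e^{A_\sa t}\to 0$, while $e^{A_\su t}z\to0$ forces $z=0$ because $z=e^{-A_\su t}(e^{A_\su t}z)$.
\end{proof}

If $A$ has no imaginary eigenvalue, there is no component $x_\so$, and the lemma gives $\cU(x_0)=\{u\in\cH:Lu=-x_{0,\su}\}$. This set is closed and convex, and it is nonempty by stabilizability. By~(E), it contains a minimizer. \qed

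\subsection{Proof of necessity}\label{ssec:nec}
Let $\mathrm{i}\omega$, with $\omega\in\R$, be an eigenvalue of $A$, and pick $\tau>0$ with $e^{\mathrm{i}\omega\tau}=1$. The matrix $e^{A\tau}-I\in\bF^{n\times n}$ is singular, so $e^{A\tau}x_0=x_0$ for some nonzero $x_0\in\bF^n$. Suppose that $u$ solves Problem~\ref{prob} for this $x_0$, and consider the delayed control
$$
v(t):=\begin{cases}0&\text{if }t<\tau,\\ u(t-\tau)&\text{if }t\ge\tau.\end{cases}
$$
Under $v$, the state is back at $x_0$ at time $\tau$, and from there it follows the trajectory produced by $u$. Hence $v\in\cU(x_0)$. As $\eta(v)=\eta(u)$, fact~(U) gives $u=v$ almost everywhere. So $u$ vanishes on $[0,\tau)$, hence on $[\tau,2\tau)$, and by induction $u=0$. But then $x(k\tau)=x_0\neq 0$ for every integer $k\geq 0$, and $u$ is not admissible. This contradiction completes the proof of Theorem~\ref{th:main}. \qed

\medskip
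The same proof applies when $\cH$ is replaced by $\mathrm{L}^p([0,\infty),\bF^m)$ and $\eta(u)$ by $\|u\|_p^p$, with $1<p<\infty$. That space is reflexive and strictly convex, which gives (E) and (U), and H\"older's inequality takes the place of Cauchy--Schwarz.

\section{Proof of Theorem~\ref{th:states}}\label{sec:states}

We have $(L^\dagger z)(t)=B_\su^\dagger e^{-A_\su^\dagger t}z$, so $LL^\dagger=W_\su$. Define $u^*:=-L^\dagger W_\su^{-1}x_{0,\su}\in\cH$.

\begin{lemma}\label{lem:pyth}
Every $u\in\cU(x_0)$ satisfies $\eta(u)=x_0^\dagger Kx_0+\|u-u^*\|_2^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dich}, $Lu=-x_{0,\su}=Lu^*$. Thus $u-u^*$ lies in $\ker L$ and is orthogonal to $u^*$, which lies in the range of $L^\dagger$. Moreover, $\|u^*\|_2^2=x_{0,\su}^\dagger W_\su^{-1}x_{0,\su}=x_0^\dagger Kx_0$.
\end{proof}

We now use Theorem~\ref{th:gram}. Its proof, in the next section, takes only Lemma~\ref{lem:pyth} from this one.

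\smallskip\noindent\emph{Proof of item 1.}
The lemma gives the lower bound. For the upper bound, form the control~\eqref{eq:uT} for the controllable pair~\eqref{eq:sub} and the initial state $[x_{0,\su};x_{0,\so}]$. (If that pair is empty, take the zero control.) This control brings $x_\su$ and $x_\so$ to rest at time $T$, and $x_\sa(t)\to0$ by Lemma~\ref{lem:dich}, so it is admissible. By Theorem~\ref{th:gram}, its energy tends to $x_{0,\su}^\dagger W_\su^{-1}x_{0,\su}=x_0^\dagger Kx_0$ as $T\to\infty$.

\smallskip\noindent\emph{Proof of item 2.}
By item~1 and Lemma~\ref{lem:pyth}, a minimizer exists exactly when $u^*$ is admissible, and it then equals $u^*$. Let $x$ be the trajectory produced by $u^*$. Substituting $u^*$ in~\eqref{eq:xu} gives
\begin{equation}\label{eq:traj}
x_\su(t)=W_\su e^{-A_\su^\dagger t}W_\su^{-1}x_{0,\su}.
\end{equation}
It follows that $u^*(t)=-B_\su^\dagger W_\su^{-1}x_\su(t)=-B^\dagger Kx(t)$. Therefore $x(t)=e^{(A-BB^\dagger K)t}x_0$, and $u^*$ is admissible if and only if $x_0\in\bV_\sa$.

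\smallskip\noindent\emph{Proof of item 3.}
The matrix $A-BB^\dagger K$ is block lower triangular, with diagonal blocks $A_\su-B_\su B_\su^\dagger W_\su^{-1}$, $A_\so$ and $A_\sa$. Differentiating~\eqref{eq:traj} at $t=0$, for arbitrary $x_{0,\su}$, shows that the first block equals $W_\su(-A_\su^\dagger)W_\su^{-1}$. Since $-A_\su^\dagger$ and $A_\sa$ are Hurwitz, the claim follows. \qed

\section{Proof of Theorem~\ref{th:gram}}\label{sec:gram}

Write $W(T):=W_{A,B}(T)$. This matrix increases with $T$, so $W(T)^{-1}$ decreases to a Hermitian limit $Q\ge0$. The control~\eqref{eq:uT} is admissible, so Lemma~\ref{lem:pyth} gives $W(T)^{-1}\ge K$, and hence $Q\ge K$.

For integers $k$ with $1\le k\le T$, we have $W(T)^{-1}W(k)W(T)^{-1}\le W(T)^{-1}$. Letting $T\to\infty$ yields
\begin{equation}\label{eq:key}
QW(k)Q\le Q\qquad\text{for all }k\ge1.
\end{equation}
Let $q=Qz$ be any vector in the range of $Q$. Cutting the integral $W(k)$ into unit intervals, we obtain from~\eqref{eq:key} that
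$$
\sum_{j=0}^{k-1}\bigl(e^{-A^\dagger j}q\bigr)^\dagger\, W(1)\,\bigl(e^{-A^\dagger j}q\bigr)=q^\dagger W(k)q\le z^\dagger Qz\qquad\text{for all }k\ge1.
$$
Since $W(1)>0$, this implies $e^{-A^\dagger j}q\to0$, which forces $q_\so=0$ and $q_\sa=0$. Indeed, put $M:=\diag(e^{-A_\so^\dagger},e^{-A_\sa^\dagger})$. The complex vectors $w$ with $M^jw\to0$ form an $M$-invariant subspace. It contains no eigenvector, because the eigenvalues of $M$ have modulus at least $1$, and so it is $\{0\}$.

Being Hermitian, $Q$ thus has the form $\diag(Z,0,0)$. The inequality $Q\ge K$ reads $Z\ge W_\su^{-1}$, so $Z$ is invertible. Letting $k\to\infty$ in~\eqref{eq:key} gives $ZW_\su Z\le Z$. Hence $W_\su\le Z^{-1}$, that is, $Z\le W_\su^{-1}$. We conclude that $Z=W_\su^{-1}$ and $Q=K$. \qed

\end{document}
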